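# Near-Optimality of Monotone Neural-PI Control for Passive Networks under Brownian Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone neural-PI controllers stabilize passive networks by construction, but stability says nothing about how far their cost is from the best possible. We bound this gap for networks of scalar, input-affine, strictly equilibrium-independent passive nodes, with monotone nonlinear edges and an independent Brownian disturbance at every node. The cost is the long-run average of a convex penalty on the output error $y$ plus a penalty that is convex in the square of the control effort $v$. We assume that a scalar function built from the two penalties is concave, as it is for $|y|+v^2$ and $|y|+v^4$. An explicit monotone law, using only the local output and the steady-state input, then costs at most $1.6\chi$ times as much as the best centralized causal controller with full information. Here $\chi$ measures the spread of the node parameters and equals $1$ for identical linear nodes. Neither the law nor the factor depends on the network size, the topology, the edge functions or the overall noise level. For quadratic effort and a common linear damping, a neural-PI controller with neighbour communication and $O_\varepsilon(\log R)$ neurons keeps this factor up to $1+\varepsilon$, for unknown loads and all noise powers in a range of ratio $R$. Finally, for identical linear nodes and the cost $|y|+v^2$, a linear gain tuned to one noise level is within $0.8\%$ of optimal, whereas every fixed gain loses a factor $\Omega(R^{1/9})$ over a range of small noise powers of ratio $R$.

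## I. Introduction

Vehicle platoons and power grids consist of many subsystems whose outputs must stay close to a common value while disturbances keep pushing them apart. Their controllers act on local measurements and know little about the rest of the network.

Cui, Jiang, Zhang and Shi [1] proposed a structure suited to this situation. If the nodes are equilibrium-independent passive (EIP) [2], the two gains of a proportional-integral (PI) controller can be replaced by monotone neural networks. Every choice of weights then gives output agreement, and communication between neighbours gives the optimal steady-state allocation. The weights are trained to reduce a nonquadratic transient cost. Related designs appear in [3]–[6].

The theorems in this line of work concern stability and the steady state. Evidence about the transient cost comes from simulations against other trained controllers. It remains unknown whether a centralized controller could do far better, and when the nonlinearity is needed. These are difficult questions in general, since optimal decentralized control is hard even with linear dynamics and quadratic costs [7].

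Several results come close. The stored energy is a value function when the cost is matched to the dissipation, as in inverse optimal control [8], but the costs in [1] are not of that form. For coupled nonlinear oscillators, Chen, Georgiou and Pavon [9] find the least-effort linear velocity feedback that sustains a prescribed Gibbs distribution. Jackson and Lacker [10] bound the gap between distributed and full-information control for agents that cooperate to minimize a convex cost. Chertkov [11] computes lower bounds that certify a deployed controller on a given stochastic network. To our knowledge, no earlier result answers the following question: *Is a single monotone local controller within a constant factor of the centralized optimum for a nonquadratic cost, however large, stiff or nonlinear the network is?*

We show that it is, for a class of costs that includes the running costs of both experiments in [1]. Performance is measured by the long-run average cost under persistent Brownian disturbances. This is the nonlinear counterpart of the $\mathcal H_2$ criterion, and it replaces the finite-horizon, noise-free criterion of [1].

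**Contributions.** The network enters neither the energy balance nor the volume balance of the closed loop. The first balance bounds the cost of a monotone law from above, and the second bounds the cost of every controller from below. Both reduce to the same optimization problem in two scalar variables.

1. For effort penalties that are convex in the squared effort, we prove a lower bound on the cost of every causal controller. It does not involve the graph or the edge functions (Theorem 1).
2. When the value of the scalar problem is concave in the noise power and the steady-state input is known, an explicit monotone law is within a factor $1.6\chi$ of optimal at every noise level. The factor is $1.27\chi$ when the output penalty is $|y|$ (Theorem 2).
3. For quadratic effort, subquadratic output penalties and a common linear damping, the architecture of [1] attains these factors up to $1+\varepsilon$ without knowing the loads. It uses $O(\varepsilon^{-1}\log(2R/\varepsilon))$ neurons for noise powers in a range of ratio $R$ (Theorem 3).
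4. For identical linear nodes and the cost $|y|+c_0v^2$, we determine what nonlinearity gains. At one known noise level it gains less than $0.8\%$ (Theorem 4). Over a range of small noise powers of ratio $R$, the best fixed gain loses a factor of order $R^{1/9}$. With linear edges, the same loss applies to centralized linear time-invariant regulators (Theorem 5).

Some ingredients come from other fields. Entropy balances are used to study feedback cooling [12], and it is known that a measure-preserving drift can only increase the large-deviation rate of a reversible diffusion [13]. The Airy function in Lemma 3 is the known extremizer of Fisher information under an absolute-moment constraint [14]. Rules that balance two costs are standard in speed scaling [15], where per-server bounds have recently given network-independent ratios [16].

Section II sets up the model and Section III the optimization problem. Section IV proves the lower bound. Sections V and VI analyze the monotone law and its neural-PI version. Section VII treats linear controllers, Section VIII works out two examples, and Section IX lists what remains open.

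## II. Preliminaries and Background

### A. Notations and preliminaries

Node $i$ has a rating $\nu_i>0$, with $\sum_{i=1}^n\nu_i=1$. For a vector $z$ we write $\bar z=\sum_i\nu_iz_i$. Scalar functions act on vectors entrywise. For a vector-valued process, set
$$
\langle z\rangle_T=\frac1T\,\mathbb E\int_0^T\bar z(t)\,dt,\qquad \|z\|_T=\langle z^2\rangle_T^{1/2}.
$$
This is an expectation over the noise, the time and the node, so Jensen's inequality applies to it.

We use two facts about the relative entropy $\mathrm{KL}$, namely equation (2) and Proposition 1 of [17].

**(F1)** If $\mathbb P,\mathbb Q$ are probability measures and $\Psi$ is measurable and bounded above, then $\mathbb E_{\mathbb P}\Psi\le\log\mathbb E_{\mathbb Q}e^{\Psi}+\mathrm{KL}(\mathbb P\|\mathbb Q)$.

**(F2)** If $B$ is a Brownian motion for some filtration and $u$ is progressively measurable and square integrable, then the law of $B+\int_0^\cdot u\,dt$ on $[0,T]$ has relative entropy at most $\frac12\mathbb E\int_0^T|u|^2dt$ with respect to Wiener measure.

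### B. Networked system model

Consider a connected graph with $n$ nodes, $m$ edges and incidence matrix $E$. Outputs are measured from the desired agreement value, and inputs are expressed per unit of rating. The dynamics are
$$
\begin{aligned}
dx_i&=\big(-a_i(x_i)+u_i-d_i\big)dt+\sigma_i\,dB_i,\qquad y_i=h_i(x_i),\\
u_i&=w_i-\nu_i^{-1}[E\psi(\eta)]_i,\qquad \dot\eta=E^\top y .
\end{aligned}\tag{1}
$$
Here $w_i$ is the control, $d_i$ is a constant load, $\sigma_i>0$, and $B$ is a standard $n$-dimensional Brownian motion for a filtration $(\mathcal F_t)$.

**Assumption 1 (Nodes and edges).** The functions $a_i,h_i$ are $C^1$ and vanish at $0$. For some positive constants $\rho,h_-,h_+,a_+$,
$$
h_-\le h_i'\le h_+,\qquad \rho h_i'\le a_i'\le a_+ .
$$
Each edge function $\psi_l$ is Lipschitz and strongly increasing. The initial state $(x(0),\eta(0))$ is $\mathcal F_0$-measurable and has a bounded, compactly supported density.

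Without noise, each node is strictly EIP, with storage function $\int_{x_i^*}^{x_i}(h_i(z)-h_i(x_i^*))dz$. Our performance bounds do not depend on the Lipschitz or monotonicity constants of $\psi$.

Let $\sigma_-=\min_i\sigma_i$ and $\nu_-=\min_i\nu_i$. We define the *noise power* and the *spread* of the nodes by
$$
P=\frac{h_+}{2}\sum_i\nu_i\sigma_i^2,\qquad
\chi=\frac{a_+}{\rho h_-}\cdot\frac{2P}{h_-\sigma_-^2}\cdot\frac1{(n\nu_-)^2}.
$$
Each factor of $\chi$ is at least $1$ and is bounded in terms of ratios of node parameters. Scaling all $\sigma_i$ together leaves $\chi$ unchanged.

We speak of *identical linear nodes* when $h_i(x)=hx$, $a_i(x)=\rho hx$, $\sigma_i=\sigma$ and $\nu_i=1/n$. Then $P=h\sigma^2/2$ and $\chi=1$. The loads and the edges remain arbitrary.

## III. Problem Formulation

### A. Optimization criteria

*1) Steady-state allocation.* Each $\psi_l$ maps onto $\mathbb R$. Hence a constant input $w$ supports a noise-free equilibrium with $y=0$ exactly when $\bar w=\bar d$. Under this constraint, any strictly convex cost $\sum_i\nu_iC_{\rm o}(w_i)$ is minimized by
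$$
w_i=w^*:=\bar d\qquad\text{for all }i .
$$
These are the scaled costs of [1, Assumption 3] in per-unit form. We fix $\eta^*$ with $[E\psi(\eta^*)]_i=\nu_i(w^*-d_i)$.

*2) Performance under disturbances.* Let $v_i=w_i-w^*$ be the control effort. The cost is
$$
J(w)=\limsup_{T\to\infty}\ \langle q(y)+c(v)\rangle_T .
$$

**Assumption 2 (Costs).** The functions $q,c:\mathbb R\to[0,\infty)$ are even, convex, $C^1$ on $(0,\infty)$, and zero exactly at $0$. Moreover, $z\mapsto c(\sqrt z)$ is convex on $[0,\infty)$.

A control is *admissible* if it is progressively measurable and $\mathbb E\int_0^T|w|^2dt<\infty$ for all $T$. The benchmark $J^*$ is the infimum of $J$ over admissible controls. It allows centralized, nonlinear and randomized controllers that know the model, the loads and the entire past of the state.

### B. Bridging network control and a scalar problem

Suppose a node moves at amplitude $y$ against an effort $v$. It then loses energy at rate $\rho y^2+yv$. The least cost of dissipating power $P$ in this way is
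$$
\Phi(P)=\min\{\,q(y)+c(v):\ y,v\ge0,\ \rho y^2+yv\ge P\,\}.\tag{2}
$$
As $P$ varies, the minimizers trace a monotone curve. This curve will be our control law.

**Lemma 1 (The scalar problem).** *Let Assumption 2 hold. For $y>0$, the equation*
$$
c'(v)\,(v+2\rho y)=y\,q'(y)\tag{3}
$$
*has a unique solution $v=p(y)>0$. The odd extension of $p$ is continuous and strictly increasing. With $D(y)=\rho y^2+yp(y)$,*
$$
q(y)+c(p(y))=\Phi(D(y)).\tag{4}
$$
*The function $\Phi$ is continuous and increasing, and $\Phi(tP)\le\sqrt t\,\Phi(P)$ for $t\in[0,1]$. It is concave in each of the following cases:*

1. *$c(v)=c_0v^2$ and $z\mapsto q(\sqrt z)$ is concave;*
2. *$q(y)=q_0|y|$;*
3. *$q(y)=q_0|y|^\alpha$ and $c(v)=c_0|v|^\beta$, with $1/\alpha+1/\beta\ge1$.*

The proof is in Appendix A.

## IV. A Performance Limit for All Controllers

### A. A lower bound independent of the network

Let $-\xi=-1.01879\ldots$ be the largest zero of the derivative of the Airy function $\mathrm{Ai}$, and put
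$$
\vartheta=(16\xi^3/27)^{1/2}=0.7916\ldots,\qquad \vartheta^{-1}<1.27,\qquad\vartheta^{-2}<1.6 .
$$
Let $\Phi_\vartheta$ be the function (2) with $q(y)$ replaced by $q(\vartheta y)$.

**Theorem 1 (Performance limit).** *Under Assumptions 1 and 2,*
$$
J^*\ \ge\ \Phi_\vartheta(P/\chi)\ \ge\ \Phi(\vartheta^2P/\chi).
$$

The noise spreads the state over a growing volume. The edges can move this uncertainty around, but they preserve volume and so cannot remove it. It must be removed by damping or by control, and the next lemma says at what price. The remainder of the section proves Theorem 1.

### B. Proof by volume balance

Write the node dynamics as
$$
dx_i=(f_i+F_i(\eta))\,dt+\sigma_i\,dB_i,\tag{5}
$$
where
$$
f_i=v_i-a_i(x_i),\qquad F_i(\eta)=-\nu_i^{-1}\big[E(\psi(\eta)-\psi(\eta^*))\big]_i .
$$

**Lemma 2 (Volume inequality).** *Let $w$ be admissible, with $\limsup_T\langle|y|+|v|\rangle_T<\infty$. There are numbers $\Delta_T\ge0$ with $\Delta_T\to0$ such that, for every $T>0$ and all $C^1$ functions $g_1,\dots,g_n$ with bounded derivatives,*
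$$
\frac1{nT}\,\mathbb E\int_0^T\sum_i\Big[g_i'(x_i)-\frac{(f_i-g_i(x_i))^2}{2\sigma_i^2}\Big]dt\ \le\ \Delta_T .\tag{6}
$$

*Proof.* Let $N=n+m$. For $z\in\mathbb R^N$ and a continuous path $\omega$ starting at $0$, let $Z_t(z,\omega)=(\tilde x(t),\tilde\eta(t))$ be the solution, started at $z$, of
$$
\begin{aligned}
\tilde x_i(t)&=\tilde x_i(0)+\int_0^t\big(g_i(\tilde x_i)+F_i(\tilde\eta)\big)d\tau+\sigma_i\omega_i(t),\\
\tilde\eta(t)&=\tilde\eta(0)+\int_0^tE^\top h(\tilde x)\,d\tau .
\end{aligned}
$$
It exists and is unique because the coefficients are Lipschitz. Take the probability density $\pi(z)=\prod_{k=1}^N\frac12(1+|z_k|)^{-2}$ and define
$$
\Psi(z,\omega)=\log\pi\big(Z_T(z,\omega)\big)+\int_0^T\sum_ig_i'(\tilde x_i(t))\,dt .
$$
This function is bounded above. We claim that
$$
\int_{\mathbb R^N}e^{\Psi(z,\omega)}dz\le1\qquad\text{for every }\omega.\tag{7}
$$

Suppose first that $F$ is $C^1$. Since $F$ depends only on $\tilde\eta$ and $h$ only on $\tilde x$, the drift has divergence $\sum_ig_i'(\tilde x_i)$. By Liouville's formula, $z\mapsto Z_T(z,\omega)$ is a diffeomorphism with Jacobian $\exp\int_0^T\sum_ig_i'(\tilde x_i)dt$. A change of variables gives (7) with equality.

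If $F$ is only Lipschitz, mollify it. The mollified functions converge uniformly and have the same Lipschitz bound. The solutions therefore converge uniformly on $[0,T]$ by Gronwall's inequality, and Fatou's lemma gives (7).

Let $z(t)=(x(t),\eta(t))$ be the controlled state, and let $M$ bound the density of $z(0)$. Let $\mathbb Q$ be the product of the law of $z(0)$ and Wiener measure. By (7), $\mathbb E_{\mathbb Q}e^\Psi\le M$.

By (5), $z(t)=Z_t(z(0),\tilde B)$, where
$$
\tilde B_i(t)=B_i(t)+\sigma_i^{-1}\int_0^t(f_i-g_i(x_i))\,d\tau .
$$
Let $\mathbb P$ be the law of $(z(0),\tilde B)$. Applying (F2) conditionally on $z(0)$ gives
$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\le\mathbb E\int_0^T\sum_i\frac{(f_i-g_i(x_i))^2}{2\sigma_i^2}\,dt .
$$
Now (F1) yields (6) with
$$
\Delta_T=\frac1{nT}\max\big\{0,\ \log M-\mathbb E\log\pi(z(T))\big\},
$$
which does not depend on the $g_i$.

By hypothesis, $\mathbb E\int_0^T(|x|+|v|)dt=O(T)$. The dynamics then give $\sup_{t\le T}\mathbb E|\eta(t)|=O(T)$ and $\mathbb E|x(T)|=O(T^2)$. By Jensen's inequality, $-\mathbb E\log\pi(z(T))=O(\log T)$. Hence $\Delta_T\to0$. ∎

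The next lemma supplies the test function.

**Lemma 3 (Airy test function).** *Let $X$ be a real random variable with $0<\mathbb E|X|<\infty$. There is a $C^1$ function $\gamma$ with bounded derivative such that*
$$
\mathbb E\gamma(X)^2=1,\qquad \mathbb E\gamma'(X)\ge\vartheta/\mathbb E|X| .
$$

*Proof.* Recall that $\mathrm{Ai}>0$ on $[-\xi,\infty)$ and $\mathrm{Ai}'<0$ on $(-\xi,\infty)$. The function
$$
G(x)=-\operatorname{sgn}(x)\,\frac{\mathrm{Ai}'(|x|-\xi)}{\mathrm{Ai}(|x|-\xi)}
$$
is therefore odd, $C^1$, and zero only at $0$. Airy's equation gives $G'-G^2=\xi-|x|$. The expansion $\mathrm{Ai}'(t)/\mathrm{Ai}(t)=-\sqrt t+O(1/t)$ as $t\to\infty$ then shows that $G'$ is bounded.

Put $G_b(x)=G(x/b)/b$ with $b=3\mathbb E|X|/(2\xi)$, and let $A^2=\mathbb EG_b(X)^2\in(0,\infty)$ with $A>0$. Then
$$
\mathbb EG_b'(X)=A^2+\frac{\xi}{b^2}-\frac{\mathbb E|X|}{b^3}
=A^2+\frac{\vartheta^2}{4(\mathbb E|X|)^2}\ge\frac{\vartheta A}{\mathbb E|X|}.
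$$
Take $\gamma=G_b/A$. ∎

*Proof of Theorem 1.* Let $w$ be admissible with $J(w)<\infty$. Since $q$ and $c$ grow at least linearly, Lemma 2 applies.

Fix $T$. Let $(X,V)=(x_i(t),v_i(t))$, where $i$ and $t\in[0,T]$ are drawn uniformly and independently of the process. Put $\ell_x=\mathbb E|X|/\vartheta>0$ and $V_2=(\mathbb EV^2)^{1/2}$.

Take $\gamma$ from Lemma 3 and set $g_i=\tau\gamma-a_i$ with $\tau\ge0$. Then $f_i-g_i(x_i)=v_i-\tau\gamma(x_i)$. By (6) and Minkowski's inequality,
$$
\frac{\tau}{\ell_x}-a_+-\Delta_T\le\frac{(V_2+\tau)^2}{2\sigma_-^2}.
$$
Choosing $\tau=\sigma_-^2/\ell_x-V_2$ gives
$$
\frac{\sigma_-^2}{2}\le(a_++\Delta_T)\,\ell_x^2+\ell_xV_2 .\tag{8}
$$
If this $\tau$ is negative, then $\ell_xV_2>\sigma_-^2$ and (8) holds anyway.

We now pass to weighted averages. Let $\ell=\langle|y|\rangle_T/\vartheta$ and $\zeta=n\nu_-\le1$. Then $\ell_x\le\ell/(\zeta h_-)$ and $V_2\le\|v\|_T/\sqrt\zeta$. Substituting in (8) and using $a_+\ge\rho h_-$, we obtain
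$$
\rho\ell^2+\ell\,\|v\|_T\ \ge\ \frac P\chi\cdot\frac{a_+}{a_++\Delta_T}.\tag{9}
$$

By Assumption 2 and Jensen's inequality,
$$
\langle q(y)+c(v)\rangle_T\ge q(\vartheta\ell)+c(\|v\|_T).
$$
By (9), the right side is at least $\Phi_\vartheta$ evaluated at the right side of (9). Lemma 1, applied to $q(\vartheta\,\cdot)$, shows that $\Phi_\vartheta$ is continuous. Letting $T\to\infty$ proves the first inequality.

For the second, if $(y,v)$ is feasible in (2) at level $P/\chi$, then $(\vartheta y,v)$ is feasible at level $\vartheta^2P/\chi$. ∎

## V. Monotone Control with Near-Optimality Guarantees

In this section the steady-state input $w^*$ is known, and no communication is used.

**Controller Design 1 (Known operating point).** Each node applies $w_i=w^*-p(y_i)$, where $p$ is defined by (3).

The function $p$ depends only on $q$, $c$ and $\rho$.

**Theorem 2 (Near-optimality).** *Let Assumptions 1 and 2 hold and let $\Phi$ be concave. Then Controller Design 1 is admissible, and its cost satisfies*
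$$
J\ \le\ \Phi(P)\ \le\ \vartheta^{-2}\chi\,J^*\ \le\ 1.6\,\chi\,J^* .
$$
*If $q(y)=q_0|y|$, then $\Phi(P)\le\vartheta^{-1}\chi J^*\le1.27\,\chi J^*$.*

The proof uses the energy function of [1],
$$
H(x,\eta)=\sum_i\nu_i\int_0^{x_i}h_i(z)\,dz+\sum_l\int_{\eta_l^*}^{\eta_l}\big(\psi_l(z)-\psi_l(\eta_l^*)\big)dz\ \ge0 .
$$

**Lemma 4 (Energy balance).** *Let $w_i=w^*-\hat p(y_i)$, where $\hat p$ is continuous and nondecreasing with $\hat p(0)=0$. Then (1) has a unique global solution, and*
$$
\langle\rho y^2+y\hat p(y)\rangle_T\le P+O(1/T).
$$

*Proof.* The closed-loop drift is continuous and one-sided Lipschitz, because $\hat p\circ h_i$ is nondecreasing and the other terms are Lipschitz. An equation with such a drift and constant diffusion has a unique global strong solution [18, Theorem 3.1.1].

The function $H$ is $C^2$ in $x$ and $C^1$ in the finite-variation variable $\eta$, so Itô's formula applies. The edge terms cancel, and the drift of $H$ is
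$$
\sum_i\nu_i\Big[\tfrac12\sigma_i^2h_i'(x_i)-y_ia_i(x_i)-y_i\hat p(y_i)\Big]
\le P-\sum_i\nu_i\big[\rho y_i^2+y_i\hat p(y_i)\big].
$$
Localize, take expectations, and use $H\ge0$ and monotone convergence. ∎

*Proof of Theorem 2.* By (4), Jensen's inequality and Lemma 4,
$$
\langle q(y)+c(p(y))\rangle_T=\langle\Phi(D(y))\rangle_T\le\Phi\big(\langle D(y)\rangle_T\big)\le\Phi\big(P+O(1/T)\big).
$$
Thus $J\le\Phi(P)$. The control is admissible because $c$ grows at least quadratically.

Concavity and $\Phi(0)=0$ give $\Phi(tP)\ge t\Phi(P)$ for $t\in[0,1]$. Theorem 1 therefore gives $J^*\ge\vartheta^2\Phi(P)/\chi$. If $q(y)=q_0|y|$, then $\Phi_\vartheta\ge\vartheta\Phi$, so $J^*\ge\vartheta\Phi(P)/\chi$. ∎

**Remark 1 (What training can gain).** Theorem 2 holds instance by instance, so it also holds on average over any training distribution of networks, loads and noise levels with bounded $\chi$. Neither bound involves $\psi$. For these costs, jointly optimizing the edge functions and a centralized controller improves on Controller Design 1 by at most the same factor.

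## VI. Neural-PI Control for Unknown Loads

We now drop the knowledge of $w^*$ and replace $p$ by a finite neural network. Throughout this section,
$$
a_i=\rho h_i,\qquad c(v)=c_0v^2,\qquad z\mapsto q(\sqrt z)\ \text{is concave}.\tag{10}
$$
The first condition says that every node has the damping term $\rho y_i$. By Lemma 1, $\Phi$ is concave.

### A. Structured controller design

The nodes communicate over a connected graph with edge set $\tilde{\mathcal E}$. Let $\lambda>0$ satisfy
$$
\frac1n\sum_{\{i,j\}\in\tilde{\mathcal E}}(z_i-z_j)^2\ge\lambda\sum_i\nu_i(z_i-\bar z)^2\qquad\text{for all }z\in\mathbb R^n.
$$
For equal ratings, $\lambda$ can be taken to be the algebraic connectivity.

**Controller Design 2 (Unknown loads).** Fix $P_0>0$, $R\ge1$ and $\varepsilon\in(0,1)$, and put $\theta=\varepsilon/10$. Each node applies
$$
\begin{aligned}
w_i&=-\hat p(y_i)+r(s_i),\\
\dot s_i&=-y_i-\frac{K}{n\nu_i}\sum_{j:\{i,j\}\in\tilde{\mathcal E}}\big(r(s_i)-r(s_j)\big),\qquad s_i(0)=0 .
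\end{aligned}\tag{11}
$$

*Proportional term.* Define $b_0>0$ by $D(b_0)=\theta^2P_0$ and set $b_j=(1+\theta)^jb_0$. Let $L$ be the first index with $D(b_L)\ge RP_0/\theta$. The odd function $\hat p$ interpolates $p$ linearly between $0,b_0,\dots,b_L$, and equals $yp(b_L)/b_L$ for $y\ge b_L$.

*Integral term.* The function $r$ has $r(0)=0$ and all difference quotients in $[\iota/2,\iota]$. The constants $\iota,K>0$ satisfy
$$
\Xi:=\frac{8}{\theta K\lambda}+2\sqrt{\frac{\iota}{h_-}}+\frac{2\iota}{\rho h_-}\ \le\ \frac{\theta\,\Phi(RP_0)}{c_0RP_0}.\tag{12}
$$

Condition (12) holds when $\iota$ is small and $K\lambda$ is large. It does not involve the physical graph, the edges or the loads.

The function $\hat p$ is piecewise linear with positive slopes, so it is a stacked-ReLU network as in [1, Theorem 4], with $2(L+2)$ neurons. The function $r$ may be linear. Thus (11) has the form of the distributed controller of [1], with linear averaging as in [19].

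**Theorem 3 (Near-optimal neural-PI control).** *Let Assumptions 1 and 2 and condition (10) hold. The proportional term of Controller Design 2 has $O(\varepsilon^{-1}\log(2R/\varepsilon))$ neurons. For all loads and all $P\in[P_0,RP_0]$,*
$$
J\le(1+\varepsilon)\,\Phi(P)\le1.6\,(1+\varepsilon)\,\chi\,J^* .
$$
*The factor $1.6$ becomes $1.27$ if $q(y)=q_0|y|$. In the absence of noise, $y\to0$ and $w_i\to w^*$ from every initial state.*

We bound separately the cost of using finitely many neurons and the cost of integral action. Put $\hat D(y)=\rho y^2+y\hat p(y)$.

### B. Cost of a finite neural network

**Lemma 5 (Finite width).** *We have $L\le1+\log(R/\theta^3)/\log(1+\theta)$. If $P\in[P_0,RP_0]$ and $\limsup_T\langle\hat D(y)\rangle_T\le P$, then*
$$
\limsup_T\ \langle q(y)+c(\hat p(y))\rangle_T\le\big((1+\theta)^3+2\theta\big)\Phi(P).
$$

*Proof.* The function $D(y)/y$ is increasing on $(0,\infty)$. Hence $D(b_j)\ge(1+\theta)^j\theta^2P_0$, which bounds $L$.

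By concavity, there are $A,\kappa\ge0$ with $\Phi(z)\le A+\kappa z$ for all $z\ge0$ and $A+\kappa P=\Phi(P)$. We bound $\hat C(y)=q(y)+c(\hat p(y))$ on three intervals.

On $[0,b_0]$, Lemma 1 gives $\hat C\le\Phi(\theta^2P_0)\le\theta\Phi(P)$.

On $[b_0,b_L]$, put $k=p(y)/y$. Equation (3) reads $2c_0k(k+2\rho)=q'(y)/y$. The right side is nonincreasing by (10), so $p(y)/y$ is nonincreasing. On $[b_j,b_{j+1}]$, both $p$ and $\hat p$ therefore lie between $p(b_j)$ and $(1+\theta)p(b_j)$. It follows that
$$
\hat C\le(1+\theta)^2\Phi(D)\le(1+\theta)^3(A+\kappa\hat D).
$$

On $[b_L,\infty)$, the ratio $\hat C/y^2$ is nonincreasing and $\hat D/y^2$ is constant. Since $D(b_L)\ge P/\theta$,
$$
\hat C\le\frac{\Phi(D(b_L))}{D(b_L)}\,\hat D\le\Big(\kappa+\frac{\theta\Phi(P)}{P}\Big)\hat D .
$$

Both $\hat C$ and $\hat D$ are even, so on all of $\mathbb R$,
$$
\hat C\le(1+\theta)^3(A+\kappa\hat D)+\theta\Phi(P)\big(1+\hat D/P\big).
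$$
Averaging proves the claim. ∎

### C. Cost of integral action

**Lemma 6 (Integral action).** *Under (11), $\limsup_T\langle\hat D(y)\rangle_T\le P$, and as $T\to\infty$,*
$$
\|v\|_T^2\le(1+\theta)\|\hat p(y)\|_T^2+\Xi P+o(1).
$$

*Proof.* The closed loop is globally Lipschitz. All moments are therefore finite, and the stochastic integrals below are martingales.

Let $s^*=r^{-1}(w^*)$ and $S(z)=\int_{s^*}^z(r(\tau)-w^*)\,d\tau\ge0$. Put $H_2=H+\sum_i\nu_iS(s_i)$. The terms $\nu_iy_i(r(s_i)-w^*)$ cancel in the drift of $H_2$. As in Lemma 4,
$$
\frac{\mathbb EH_2(T)}{T}+\langle\hat D(y)\rangle_T+K\lambda\,\big\|r(s)-\overline{r(s)}\big\|_T^2\le P+O(1/T).\tag{13}
$$
This proves the first claim.

Split the effort as
$$
v_i=e+\delta_i-\hat p(y_i),\qquad e=r(\bar s)-w^*,\qquad\delta_i=r(s_i)-r(\bar s).
$$

*The disagreement $\delta$.* A weighted variance equals $\frac12\sum_{i,j}\nu_i\nu_j(z_i-z_j)^2$. The slope bounds on $r$ thus give
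$$
\sum_i\nu_i\delta_i^2\le\iota^2\sum_i\nu_i(s_i-\bar s)^2\le4\sum_i\nu_i\big(r(s_i)-\overline{r(s)}\big)^2 .
$$
By (13),
$$
\|\delta\|_T^2\le\frac{4P}{K\lambda}+o(1).\tag{14}
$$

*The common offset $e$.* We only need to bound its correlation with $v$. Both the physical and the communication couplings cancel in weighted means, so
$$
d\bar x=(-\rho\bar y+\bar v)\,dt+\sum_i\nu_i\sigma_i\,dB_i,\qquad \dot{\bar s}=-\bar y .
$$
Hence $e$ is absolutely continuous, $|\dot e|\le\iota|\bar y|$, and $\frac d{dt}S(\bar s)=-e\bar y$. The product rule for $\bar xe$ gives
$$
\mathbb E\int_0^Te\,\bar v\,dt=\mathbb E\big[\bar xe-\rho S(\bar s)\big]_0^T-\mathbb E\int_0^T\bar x\,\dot e\,dt .
$$

We have $\bar x^2\le2H/h_-$. The function $S$ is convex, has minimum $0$, and has an $\iota$-Lipschitz derivative. Thus $e^2\le2\iota S(\bar s)\le2\iota\sum_i\nu_iS(s_i)$. It follows that
$$
|\bar xe|\le\sqrt{\iota/h_-}\;H_2,\qquad |\bar x\dot e|\le\frac{\iota}{h_-}\sum_i\nu_iy_i^2 .
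$$
Using $S\ge0$ and (13), we conclude that
$$
\langle ev\rangle_T\le\Big(\sqrt{\frac\iota{h_-}}+\frac{\iota}{\rho h_-}\Big)P+o(1).\tag{15}
$$

Finally,
$$
v_i^2=(v_i-e)^2+2ev_i-e^2\le(1+\theta)\hat p(y_i)^2+\frac2\theta\,\delta_i^2+2ev_i .
$$
Average this inequality and insert (14) and (15). ∎

*Proof of Theorem 3.* Lemma 5 gives the number of neurons. Since $\Phi(P)/P$ is nonincreasing, (12) implies $c_0\Xi P\le\theta\Phi(P)$ for $P\le RP_0$. By Lemmas 5 and 6, and since $\theta\le0.1$,
$$
J\le\big[(1+\theta)\big((1+\theta)^3+2\theta\big)+\theta\big]\Phi(P)\le(1+8\theta)\Phi(P)\le(1+\varepsilon)\Phi(P).
$$
Theorem 2 compares $\Phi(P)$ with $J^*$.

Without noise, $H_2$ is radially unbounded and nonincreasing along trajectories. Its derivative vanishes only where $x=0$ and all $r(s_i)$ agree. On an invariant subset of this set, the equation for $\bar x$ forces $\bar v=0$, so $w_i=w^*$ for all $i$. LaSalle's invariance principle completes the proof. ∎

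**Remark 2 (Charging for the whole input).** If a controller balances the load on average, meaning $\langle v\rangle_T\to0$, then
$$
\langle q(y)+c(w)\rangle_T=c(w^*)+\langle q(y)+c(v)\rangle_T+o(1).
$$
Controller Design 2 has this property, because $T\langle v\rangle_T=\mathbb E[\bar x-\rho\bar s]_0^T=O(\sqrt T)$ by (13). Among such controllers it pays exactly the optimal allocation cost $c(w^*)$, and the factor in Theorem 3 applies only to the remainder.

## VII. Comparison with Linear Controllers

This section concerns identical linear nodes. By a *linear gain* we mean the law $w_i=w^*-ky_i$ with $k\ge0$. Let $Z$ be a standard normal variable.

### A. One noise level

**Theorem 4 (Tuned linear gain).** *Let Assumptions 1 and 2 hold with identical linear nodes. Suppose that $q(ty)\le t^\beta q(y)$ and $c(tv)\le t^\beta c(v)$ for some $\beta$ and all $t\ge1$. The linear gain $k$ has cost*
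$$
J=\mathbb E\big[q(\ell Z)+c(k\ell Z)\big],\qquad \ell=\sqrt{P/(\rho+k)}.\tag{16}
$$
*Some gain depending only on $q,c,\rho,P$ satisfies*
$$
J\le\mathbb E\big[\max(1,|Z|/\vartheta)^\beta\big]\,J^* .
$$
*For $q(y)=q_0|y|$ and $c(v)=c_0v^2$, this gain satisfies $J\le1.008\,J^*$.*

The proof is in Appendix B and does not need concavity of $\Phi$. For the last cost, at a known noise level, nonlinearity, memory and communication together save less than $0.8\%$ on any network.

### B. A range of noise levels

The conclusion changes when one controller must handle disturbances of different sizes. Let $\sigma$ vary so that $P$ ranges over $[P_0,RP_0]$. For a fixed controller, let $\Gamma$ be the supremum of $J/J^*$ over this range.

**Theorem 5 (Necessity of nonlinearity).** *Let Assumption 1 hold with identical linear nodes. Let $q(y)=|y|$, $c(v)=c_0v^2$ and $RP_0\le1/(23c_0^2\rho^3)$.*

1. *On every network, each linear gain has $\Gamma\ge R^{1/9}/5$, and some linear gain has $\Gamma\le2.2R^{1/9}$.*
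2. *Suppose the edges are linear. Then $\Gamma\ge R^{1/9}/5$ for every finite-dimensional linear time-invariant controller under which $(y,v)\to0$ from all initial states in the absence of noise. The controller may be centralized and may use constant feedforward.*
3. *For a single node, let $w=w^*-\hat p(y)$ with $\hat p$ odd, continuous, nondecreasing and piecewise linear. If $\Gamma\le\Gamma_0$, then $\hat p$ has $\Omega(\log R)$ pieces, with a constant depending only on $\Gamma_0$.*

The proof is in Appendix C. In comparison, Controller Design 1 has $\Gamma\le1.27$ for every $R$. Lemma 5 and part 3 show that, among odd monotone proportional laws, order $\log R$ neurons are sufficient and necessary to keep a bounded ratio on all networks.

## VIII. Case Studies

### A. Vehicle platooning

The vehicle model of [1] is an instance of (1) with linear nodes. The output is the velocity error, and the drivers' preferred velocities enter through the loads. For the running cost $|y|+c_0v^2$, equation (3) gives
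$$
p(y)=\operatorname{sgn}(y)\Big(\sqrt{\rho^2y^2+|y|/(2c_0)}-\rho|y|\Big).
$$
This law behaves like a square root near zero and saturates at $1/(4c_0\rho)$. Suppose the vehicles have the same parameters and noise intensity. Then the law is within $27\%$ of the centralized optimum for every platoon length, noise level, set of preferred velocities, and spacing feedback allowed by Assumption 1. Theorem 3 applies as well.

### B. Power systems frequency control

For the running cost $q_0|y|+c_0v^4$, the law solves
$$
4c_0v^3(v+2\rho y)=q_0y\qquad(y>0).
$$
It behaves like a fourth root near zero and saturates at $(q_0/(8c_0\rho))^{1/3}$. Theorem 2 gives the factor $1.27\chi$.

As in [1], a sinusoidal line flow must be restricted to an interval on which it is strongly increasing and then extended monotonically. The result therefore does not describe loss of synchronism. It also does not cover the additional penalty on the frequency nadir used in [1].

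## IX. Conclusion

Under Brownian disturbances, and for the costs considered here, monotone local control is within a constant factor of the centralized optimum. The constant depends on the spread of the node parameters and not on the interconnection. For identical linear nodes and the platoon cost, almost all of the benefit of nonlinearity comes from serving many disturbance sizes with one law.

We do not claim that the constants $1.6$ and $1.27$ are the best possible. Open cases include effort penalties that grow more slowly than a quadratic, a single law for all noise levels when $\Phi$ is not concave, and integral action with nonquadratic effort.

## Appendix

### A. Proof of Lemma 1

By Assumption 2, $c'(v)/v$ is positive and nondecreasing on $(0,\infty)$. Hence $c'$ increases strictly from $0$ to $\infty$. Write (3) as
$$
c'(v)\,(v/y+2\rho)=q'(y).
$$
The left side increases strictly from $0$ to $\infty$ in $v$ and decreases strictly in $y$. The right side is positive and nondecreasing. Both sides are continuous. Thus $p$ is well defined, continuous and strictly increasing on $(0,\infty)$. Since $p(y)c'(p(y))\le yq'(y)$, we also have $p(0+)=0$. In particular, $D$ is an increasing homeomorphism of $[0,\infty)$.

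For $P>0$, the value $\Phi(P)$ is the minimum of the convex function
$$
y\mapsto q(y)+c\big(\max\{P/y-\rho y,\,0\}\big),\qquad y>0.
$$
At $y=D^{-1}(P)$ we have $P/y-\rho y=p(y)>0$. The derivative there is
$$
q'(y)-c'(p(y))\big(p(y)/y+2\rho\big)=0 .
$$
This proves (4), which shows that $\Phi$ is continuous and increasing.

Multiplying a feasible pair at level $P$ by $\sqrt t$ gives a feasible pair at level $tP$. Convexity of $q$ and $c$ then gives $\Phi(tP)\le\sqrt t\,\Phi(P)$.

In each of the three cases, $\Phi$ is an infimum of concave functions of $P$.

In case 1, substitute $v=ky$ to obtain
$$
\Phi(P)=\inf_{k\ge0}\Big[q\Big(\sqrt{\tfrac{P}{\rho+k}}\Big)+\frac{c_0k^2P}{\rho+k}\Big].
$$

In case 2, solve the constraint for $y$ to obtain
$$
\Phi(P)=\inf_{v\ge0}\Big[q_0\,\frac{\sqrt{v^2+4\rho P}-v}{2\rho}+c(v)\Big].
$$

In case 3, Assumption 2 gives $\beta\ge2$, and hence $\alpha\le2$. Substitute $y=z^{1/\alpha}$ and $v=kz^{1/\beta}$. The cost becomes $(q_0+c_0k^\beta)z$, and the active constraint becomes
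$$
\rho z^{2/\alpha}+kz^{1/\alpha+1/\beta}=P .
$$
The left side is increasing and convex in $z$, so for each $k\ge0$ the solution $z$ is concave in $P$. ∎

### B. Proof of Theorem 4

Put $\Lambda=(\rho+k)h$, so that $f_i=-\Lambda x_i$ in (5).

The closed loop is a Langevin system with the classical invariant Gibbs density proportional to $\exp(-2\Lambda nH/(h\sigma^2))$; compare [9]. Indeed, the coupling preserves both $H$ and volume, and the remaining Ornstein–Uhlenbeck part preserves the Gaussian factor. The density is integrable because $\psi$ is strongly increasing. The initial law is at most a constant multiple of this invariant law, and so is the law at every later time. All moments of $x(t)$ are therefore bounded uniformly in $t$.

By Lemma 4, $\langle x^2\rangle_T\le\sigma^2/(2\Lambda)+o(1)$. Apply Lemma 2 with $g_i(x)=\Lambda x+\tau\gamma(x)$, where $\gamma$ is smooth with compact support and $\tau\in\mathbb R$. This gives
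$$
\Lambda+\tau\langle\gamma'(x)\rangle_T\le\Delta_T+\frac{\langle(2\Lambda x+\tau\gamma(x))^2\rangle_T}{2\sigma^2}.
$$
Expanding the square and using the bound on $\langle x^2\rangle_T$, we get
$$
\limsup_T\ \tau\Big\langle\gamma'(x)-\frac{2\Lambda}{\sigma^2}\,x\gamma(x)\Big\rangle_T\le\frac{\tau^2\sup\gamma^2}{2\sigma^2}.
$$
Let $\tau\to0$ from both sides. Every weak limit of the averaged laws of $x$ then satisfies
$$
\mathbb E\gamma'(X)=\frac{2\Lambda}{\sigma^2}\,\mathbb E[X\gamma(X)]
$$
for all such $\gamma$. This identity characterizes the centered Gaussian law of variance $\sigma^2/(2\Lambda)$. The moment bounds and the polynomial growth of $q$ and $c$ now give (16).

Let $(\ell,v)$ attain $\Phi_\vartheta(P)$, so that $\rho\ell^2+\ell v=P$, and take $k=v/\ell$. The growth condition gives
$$
q(\ell Z)+c(vZ)\le\max(1,|Z|/\vartheta)^\beta\big(q(\vartheta\ell)+c(v)\big).
$$
Together with Theorem 1, this proves the general bound.

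For $q(y)=q_0|y|$ and $c(v)=c_0v^2$, we have
$$
J=\sqrt{2/\pi}\;q_0\ell+c_0v^2,\qquad J^*\ge\vartheta q_0\ell+c_0v^2 .
$$
Since $1<\sqrt{2/\pi}/\vartheta<1.008$, the last claim follows. ∎

### C. Proof of Theorem 5

Let
$$
\Phi_0(P)=\min\{y+c_0v^2:\ y,v\ge0,\ yv\ge P\}=3(c_0P^2/4)^{1/3}.
$$
Clearly $\Phi\le\Phi_0$. A feasible pair in (2) has either $yv\ge P/2$ or $y\ge\sqrt{P/(2\rho)}$. Moreover,
$$
\sqrt{P/(2\rho)}\ge\Phi_0(P/2)\qquad\text{for }P\le\frac{32}{729\,c_0^2\rho^3},\tag{17}
$$
and this covers the stated range. Theorems 1 and 2 therefore give
$$
2^{-2/3}\vartheta\,\Phi_0(P)\le J^*\le\Phi_0(P).\tag{18}
$$

*Parts 1 and 2.* In both cases the cost has the form $J=A_1\sqrt P+A_2P$, where $A_1,A_2\in[0,\infty]$ do not depend on $P$. For a linear gain this is (16). In part 2, the process $(y,v)$ is a decaying noise-free response plus $\sigma$ times a centered Gaussian process. The covariance of that Gaussian process is nondecreasing in time and does not depend on $\sigma$, which gives the same form.

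Assume $\Gamma<\infty$. Evaluating the cost at the two ends of the range gives
$$
A_1\sqrt{P_0}\le\Gamma\Phi_0(P_0),\qquad A_2RP_0\le\Gamma\Phi_0(RP_0).
$$
At $P_m=R^{2/3}P_0$, each of the two terms of $J$ is then at most $\Gamma R^{-1/9}\Phi_0(P_m)$. Since $J\ge J^*$ at $P_m$, (18) yields
$$
\Gamma\ge2^{-5/3}\vartheta R^{1/9}\ge R^{1/9}/5 .
$$

Conversely, take $k=(c_0^2P_m)^{-1/3}$. By (16) and (18), throughout the range,
$$
J\le\sqrt{P/k}+c_0kP\le2c_0^{1/3}R^{1/9}P^{2/3}\le2.2R^{1/9}J^* .
$$

*Part 3.* Put $\varphi(y)=\rho y+\hat p(y)$. The output is a scalar diffusion with a strongly convex potential. Its law converges, with all moments, to the even density proportional to $e^{-U}$, where $U(0)=0$ and $U'=\varphi/P$.

Define $b=b(P)>0$ by $b\varphi(b)=P$. By convexity, $0\le U\le1$ on $[0,b]$, and $U(y)\ge y/b-1$ for $y\ge b$. The stationary mean $Y=\mathbb E|y|$ is therefore within absolute constant factors of $b$.

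Let $W$ be the stationary root-mean-square effort. If $\Gamma\le\Gamma_0$, then (18) gives
$$
Y\le\Gamma_0\Phi_0(P),\qquad c_0W^2\le\Gamma_0\Phi_0(P).
$$
By (9), the number $\ell=Y/\vartheta$ satisfies $\rho\ell^2\ge P/2$ or $\ell W\ge P/2$. In the first case, $\ell\ge2^{-2/3}\Phi_0(P)$ by (17). In the second, $\ell\ge\Phi_0(P)/\sqrt{27\Gamma_0}$. Hence $b(P)/\Phi_0(P)$ lies between two positive constants depending only on $\Gamma_0$.

Since $\varphi(b)=P/b$, there is $C=C(\Gamma_0)\ge1$ such that
$$
C^{-1}\sqrt{b/c_0}\le\varphi(b)\le C\sqrt{b/c_0}
$$
on the interval $[b(P_0),b(RP_0)]$, whose endpoints have ratio at least $R^{2/3}/C$.

Suppose $\varphi$ is affine on a subinterval $[b',b'']$, and let $b=\sqrt{b'b''}$. Then
$$
C^{-1}\sqrt{b/c_0}\le\varphi(b)\le\varphi(b')+\frac{b}{b''}\varphi(b'')\le2C\sqrt{b'/c_0},
$$
so $b''/b'\le16C^8$. The number of pieces is thus at least $\log(R^{2/3}/C)/\log(16C^8)$. ∎
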